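Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# ACCELERATION OF THE NORMALIZED SUBGRADIENT METHOD BY ONE FIXED SEQUENCE OF STEP LENGTHS

**Abstract.** We construct one sequence of step lengths, independent of the problem, for Polyak's method in Hilbert space. Without constraints, the best of the first $n$ iterates has error $n^{-2+o(1)}$ on convex quadratic functionals that attain their minimum. The error is $O(n^{-1.04})$ on all convex functionals with a minimizer and a Lipschitz gradient. At a nondegenerate minimum of a quasiconvex functional, with condition number $\kappa$, the best iterate eventually converges at the rate $\exp(-n/\kappa^{1/2+o(1)})$. The sequence also retains the estimate $O(n^{-1/2}\log n)$ for nonsmooth constrained problems, measured by the radius of a ball of feasible near-solutions.

The method of B. T. Polyak ⁽¹⁾ moves along a supporting vector by a distance fixed before the computation starts. It uses neither the size of the gradient nor the preceding steps. Its rate of convergence, left open in ⁽¹⁾, is now understood for nonsmooth problems, where the order $n^{-1/2}$ is optimal ⁽²,³⁾. For smooth convex problems the best dimension-free estimates known to us are $O(1/n)$ ⁽³,⁴⁾ and, under strong convexity, $\exp(-cn/\kappa)$ ⁽⁵,⁶⁾. These are the rates of the ordinary gradient method.

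We show that the method, with no change except in the step lengths, is faster than this, and that on quadratic functionals it attains the exponent of conjugate gradients. The idea is as follows. While the norm of the gradient is nearly constant, prescribed lengths act as prescribed multipliers of the gradient, and an accelerating pattern of multipliers can be used. We arrange that this regime ends only when the norm can be lowered, which is progress. The subsequent steps are out of control, but their damage is bounded by the sum of their squared lengths and can be repaired.

Let $f,g$ be continuous quasiconvex functionals on a real Hilbert space $E$. Let $Q_1=\{g\le0\}$, let $Q_2$ be closed and convex, and let $Q=Q_1\cap Q_2\ne\emptyset$. To minimize $f$ on $Q$, take $x^0\in Q_2$ and put

$$x^{n+1}=P_{Q_2}(x^n-\lambda_nu^n).\tag{1}$$

Here $u^n$ is any unit vector with $(u^n,x-x^n)\le0$ on $\{f<f(x^n)\}$ if $x^n\in Q_1$, and on $\{g<g(x^n)\}$ otherwise. Thus $u^n=f'(x^n)/\|f'(x^n)\|$ at a feasible point with nonzero gradient. If a solution is reached, the process stops and all estimates below hold trivially. We exclude this case in the proofs.

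**Theorem 1.** *There is one sequence $\lambda_n>0$ with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$ for which (1) has the following properties, for all $n\ge2$ and $\varepsilon>0$.*

*a) Let $\{x\in Q_1:f(x)\le\alpha\}$ contain a ball of radius $\rho$ with centre $\tilde x\in Q_2$, where $\|x^0-\tilde x\|\le R$. If $\rho\ge C(1+R^2)n^{-1/2}\log n$, with an absolute constant $C$, then $x^k\in Q$ and $f(x^k)\le\alpha$ for some $k\le n$.*

*In b)–d) assume that $Q=E$ and that $f$ attains its minimum $f^*$ at a point $x^*$ with $\|x^0-x^*\|\le R$.*

*b) If $f$ is convex and quadratic and $\|f''\|\le L$, then*
$$\min_{k\le n}f(x^k)-f^*\le C(R,\varepsilon)\,L\,n^{-2+\varepsilon}.$$

*c) Let $f$ be differentiable near $x^*$ with $f'(x)=H(x-x^*)+o(\|x-x^*\|)$, where $H$ is self-adjoint and $\mu I\le H\le\kappa\mu I$, $\mu>0$. Then for all sufficiently large $n$*
$$\min_{k\le n}\|x^k-x^*\|\le\exp\bigl(-c(\varepsilon)\,n/\kappa^{1/2+\varepsilon}\bigr),\qquad c(\varepsilon)>0.$$

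*d) If $f$ is convex and $f'$ is $L$-Lipschitz, then*
$$\min_{k\le n}f(x^k)-f^*\le C(R)\,L\,n^{-1.04}.$$

In infinite dimension, no method that stays in $x^0$ plus the span of the observed gradients can improve the exponent $1/2$ in a), the exponent $2$ in b), or the exponent $1/2$ in c) ⁽²,³⁾. The iterates do not change when $f$ is composed with a continuous strictly increasing function. For example, b) gives the rate $n^{-1+o(1)}$ for the nonsmooth functional $\|Ax-b\|$ when $Ax=b$ is solvable.

Acceleration by prescribed *multipliers*, $x^{n+1}=x^n-h_nf'(x^n)$, goes back to Young ⁽⁷⁾ for quadratic functionals. For smooth convex functionals it was developed in ⁽⁸⁻¹¹⁾. The exponent $\log_2(1+\sqrt2)\approx1.27$ of Altschuler and Parrilo ⁽⁹⁾ is sharp in that setting ⁽¹²⁾. These schedules use $L$ and the size of the gradient. The rules of ⁽¹³⁾ dispense with smoothness constants but are computed from the observed gradients. The accelerated method of ⁽¹⁴⁾ uses only directions, but has memory and performs subspace searches. Lemma 3 below is a form of the composition rule of ⁽⁹⁻¹¹⁾, and the proof of a) is Polyak's.

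A *list* $W$ is a finite sequence of step lengths. We write $|W|$ for its number of terms, $\sigma^2(W)$ for the sum of their squares, and $\ell W$ for the list multiplied by $\ell$. If $Q=E$, then $(u^n,x^n-x^*)\ge0$, so

$$\|x^{n+1}-x^*\|^2\le\|x^n-x^*\|^2+\lambda_n^2.\tag{2}$$

## 1. Quadratic functionals

Let $f(x)=\frac12(Hx,x)$ with $0\le H\le I$. A step of length $\lambda$ takes $x$ to $x'=x-\lambda Hx/\|Hx\|$. For any Borel function $\varphi$ with $|\varphi|\le1$ we have $(\varphi(H)^2Hx,x)\ge0$. Hence

$$\|\varphi(H)x'\|^2\le\|\varphi(H)x\|^2+\lambda^2.\tag{3}$$

**Theorem 2.** *For $t\ge1$ and $0<\theta\le1$ there is a list $W(t,\theta)$, independent of $H$, with $\sigma(W)\le\theta$, which takes every $x$ with $\|x\|\le1$ to a point $x'$ with $\|Hx'\|\le1/t$. For every $\beta>1/2$ it satisfies $|W(t,\theta)|\le C_\beta\theta^{-4}t^\beta$.*

We first need a stable polynomial that tolerates relative errors in its roots.

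**Lemma 1.** *For $1<p<2$ there are $\delta\in(0,1)$ and $C$ with the following property. For each $T\ge1$ there are $a_1,\dots,a_N>0$ with $\sum a_i=1$ and $N\le CT^{1/p}$ such that*
$$\Bigl|\prod_{i\le k}(1-\tau_ia_iy)\Bigr|\le1\qquad(k\le N,\quad 0\le y\le T,\quad 1\le\tau_i\le1+\delta).$$

**Proof.** Put $\psi(s)=\log\max_{1\le\tau\le1+\delta}|1-\tau s^{-p}|$. This function is continuous and integrable on $(0,\infty)$ and monotone near $0$. It changes sign once, from plus to minus, at a point less than $1$. As $\delta\downarrow0$, its integral decreases to the classical value
$$\int_0^\infty\log|1-s^{-p}|\,ds=\pi\cot(\pi/p)<0.$$
Fix $\delta$ and $A>1$ with $\int_0^A\psi<0$. By convergence of Riemann sums, there is an integer $i_0$ such that $\sum_{1\le i\le Aw}\psi(i/w)\le0$ for all $w\ge i_0$.

It follows that $\sum_{i=j}^{i_1}\psi(i/w)\le0$ whenever $i_0\le j\le i_1$ and $0<w\le i_1/A$. Indeed, for $w\le i_0$ every term is negative. For $w>i_0$ the sum from $1$ to $i_1$ is nonpositive, and its terms change sign only from plus to minus.

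Take $i_1=\lceil Ai_0T^{1/p}\rceil$. Let $a_1,\dots,a_N$ be the numbers $i^{-p}/Z$ for $i=i_1,i_1-1,\dots,i_0$, where $Z\ge i_0^{-p}$ normalizes their sum. Apply the preceding inequality with $w=(y/Z)^{1/p}\le i_1/A$. ∎

Call $(ba_1,\dots,ba_N)$ a *cycle of length $b$*.

**Lemma 2.** *Let $1\le s\le T$, and let $P$ be the spectral projection of $H$ for $(1/s,1]$. Suppose that*
$$G=\|Hx\|\ge\gamma,\qquad\|PHx\|\le\delta\gamma/4,\qquad0<b\le\delta\gamma s/8.$$
*Then a cycle of length $b$ takes $x$ to $r(H)x$, where $|r(\mu)|\le1$ on $[0,1]$ and $|r(\mu)|\le e^{-\mu b/G}$ on $[0,1/s]$.*

**Proof.** Let $G_i$ be the gradient norm before step $i$, and let $\tau_i=G/G_i$. That step applies the polynomial $1-\tau_ia_iy$, where $y=\mu b/G\le T$. We show by induction that $1\le\tau_i\le1+\delta$, starting from $\tau_1=1$.

If this holds for $i\le k$, then $G_{k+1}\le G$ by Lemma 1. For $\mu\le1/s$ the factors lie in $[0,1]$ and their product is at least $1-2b/(\gamma s)\ge1-\delta/4$. Hence
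$$G_{k+1}\ge(1-\delta/4)\|(I-P)Hx\|\ge(1-\delta/4)^2G\ge G/(1+\delta).$$
The bounds on $r$ now follow from Lemma 1 and $1-\tau_ia_iy\le e^{-a_iy}$. ∎

**Proof of Theorem 2.** Fix an integer $J\ge2$ and put $p=2-1/J$. Let $K=2^k$, with the least $k\ge2$ such that $T=K^J\ge3t$. For $0\le j\le J$ put
$$\|x\|_j=\|\min(I,K^jH)x\|,\qquad\eta_j=\theta(\delta/64)^{J-j},$$
and let $P_j$ be the spectral projection for $(K^{-j},1]$. We construct lists $W_j$, with end point $x'$, such that

$$\sigma(W_j)\le\eta_j,\qquad\|x\|_j\le1\ \Longrightarrow\ K^j\|P_jHx'\|\le\eta_j.\tag{4}$$

Since $P_0=0$, the list $W_0$ may be empty. Given $W_{j-1}$, put
$$s=K^{j-1},\quad\eta=\eta_{j-1},\quad\zeta=4\eta/\delta=\eta_j/16,\quad M=\lceil4K^2/(\eta\zeta)^2\rceil,\quad b=\eta/\sqrt M.$$
Then $b\le\eta/2$ and $Mb\ge2K/\zeta$.

The list $W_j$ has one stage for each $\ell=1,\frac12,\dots,4/K$, followed by a final copy of $(4/K)W_{j-1}$. Stage $\ell$ consists of $\ell W_{j-1}$ and then $M$ cycles of length $\ell b$. Clearly $\sigma^2(W_j)\le4\eta^2\le\eta_j^2$. By (3), $\|x\|_j\le2$ throughout.

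Suppose that $\|x\|_{j-1}\le\ell$ at the start of stage $\ell$. This is true for $\ell=1$. After $\ell W_{j-1}$, the induction hypothesis, homogeneity and (3) give
$$s\|P_{j-1}Hx\|\le\eta\ell,\qquad s\|Hx\|\le\|x\|_{j-1}+s\|P_{j-1}Hx\|\le2\ell.$$
Put $\gamma=\zeta\ell/s$. We claim that at the end of the stage

$$\|P_jx\|_{j-1}\le2\zeta\ell.\tag{5}$$

If some cycle starts with $\|Hx\|<\gamma$, then $\|x\|_{j-1}\le\zeta\ell$ at that moment. By (3), the remaining cycles add at most $\eta\ell$, and (5) follows.

Otherwise Lemma 2 applies to each cycle in turn, since no spectral component increases. The components with $1/(Ks)<\mu\le1/s$ are multiplied in total by at most $e^{-Mb/(2K)}\le e^{-1/\zeta}\le\zeta/2$. Therefore $s\|P_jHx\|\le(\zeta+\eta)\ell$, which again gives (5).

We also have $\|(I-P_j)x\|_{j-1}\le\|x\|_j/K\le2/K$. Together with (5) and $\zeta\le1/16$, this yields $\|x\|_{j-1}\le\max(\ell/2,4/K)$. That is the hypothesis needed for the next stage, or for the final copy of $W_{j-1}$.

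After the final copy, with $\ell=4/K$, we have $s\|P_{j-1}Hx\|\le\eta\ell$. By (3) and (5),
$$s\|(P_j-P_{j-1})Hx\|\le\|P_jx\|_{j-1}\le(2\zeta+\eta)\ell.$$
Hence $K^j\|P_jHx\|\le4K\zeta\ell=\eta_j$, and (4) is proved.

For $\|x\|\le1$, the list $W_J$ gives $T\|Hx'\|\le\|x'\|_J+\theta\le3$. Since $|W_j|\le k(|W_{j-1}|+MN)$,
$$|W_J|\le C(J)\,\theta^{-4}k^JK^2T^{1/p}\le C'(J)\,\theta^{-4}t^{1/p+3/J}.$$
The exponent tends to $1/2$ as $J\to\infty$. Take for $W(t,\theta)$ the shortest of the lists obtained for $J=2,3,\dots$ ∎

## 2. Smooth convex functionals

Now let $f$ be convex with a 1-Lipschitz gradient, and write $G(x)=\|f'(x)\|$. A step of length $\lambda$ from $x$ has *multiplier* $h=\lambda/G(x)$.

**Theorem 3.** *There are lists $U_k$ with $|U_k|=O(98^k)$ and $\sigma^2(U_k)=O(2^{-k})$ that have the following property. If the iterates stay within distance $D\ge1$ of a minimizer and $k\ge k_0(D)$, then one of them satisfies $G(x)\le118^{-k}$.*

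Call a segment of the trajectory from $x$ to $x'$, with multipliers summing to $a>0$, *regular* if

$$\|x'-z\|^2+2a(f(x')-f(z))+a^2G(x')^2\le\|x-z\|^2\quad\text{for all }z.\tag{6}$$

By convexity, (6) implies

$$\|x'-z+af'(z)\|^2+a^2G(x')^2\le\|x-z\|^2+a^2G(z)^2.\tag{7}$$

Take $z=x$ in (7), and then $z=x'$ and $z=x$ in (6). For a regular segment this gives

$$G(x')\le G(x),\qquad f(x)-f(x')\ge aG(x')^2.\tag{8}$$

**Lemma 3.** *A step with multiplier $0<h\le1$ is regular. Two regular segments with sums $a,b$, joined by a step with multiplier $0\le h\le(\sqrt2-1)\min(a,b)$, form a regular segment.*

**Proof.** Every step $y'=y-hf'(y)$ satisfies

$$\|y'-z\|^2\le\|y-z\|^2-2h(f(y)-f(z))+h^2G(y)^2.\tag{9}$$

For $h\le1$, the standard inequality $f(y)\ge f(y')+(f'(y'),y-y')+\frac12\|f'(y)-f'(y')\|^2$ (⁽³⁾, Theorem 2.1.5) gives $f(y)\ge f(y')+\frac h2(G(y)^2+G(y')^2)$. With (9), this proves the first assertion.

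Let the first segment end at $y$, and let the second run from $y-hf'(y)$ to $x'$. Put $d=x'-y$, $\Delta=f(y)-f(x')$, $G_1=G(y)$ and $G_2=G(x')$. By convexity, $\Delta\le-(f'(y),d)\le G_1\|d\|$. Apply (6) to the second segment with $z=y$ and with $z=x'$:
$$b^2G_2^2\le h^2G_1^2+2b\Delta-\|d\|^2,\qquad b^2G_2^2\le h^2G_1^2-2h\Delta+\|d\|^2.$$
Their average is

$$b^2G_2^2\le h^2G_1^2+(b-h)\Delta.\tag{10}$$

If $\Delta\le(b+h)G_1^2$, then (10) gives $G_2\le G_1$. Otherwise the first of the two inequalities gives
$$b^2G_2^2\le(h^2+b^2)G_1^2-(\Delta/G_1-bG_1)^2\le b^2G_1^2,$$
so again $G_2\le G_1$. Since $2h^2\le(a-h)(b-h)$, it follows from (10) that
$$2\Delta\ge2(b+h)G_2^2-\frac{2h^2}{b-h}(G_1^2-G_2^2)\ge(a+h+2b)G_2^2-(a-h)G_1^2.$$
Multiply this by $a+h$, and add (9) and the inequalities (6) for both segments. The result is (6) with sum $a+h+b$. ∎

We compare the iterates with a moving reference point. For $h>0$, let $z_h$ be the proximal point of $z$, so that $z_h=z-hf'(z_h)$. Monotonicity of $f'$ gives $(f'(z)-f'(z_h),f'(z_h))\ge0$ and $(f'(x)-f'(z_h),x-z_h)\ge0$. Expanding squares, we obtain

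$$\|f'(z)-f'(z_h)\|^2\le G(z)^2-G(z_h)^2,\tag{11}$$

$$\|x-hf'(x)-z_h\|^2\le\|x-z\|^2+h^2\bigl(G(x)^2-G(z_h)^2\bigr).\tag{12}$$

In particular, $G(z_h)\le G(z)$.

Define lists by $B_0=(1)$ and $B_{j+1}=(B_j,\ 0.41\cdot2.41^j,\ B_j)$. Then $B_j$ has $2^{j+1}-1$ terms, with sum $2.41^j$. Put
$$S=2.41^k,\quad\xi=(400S)^{-2},\quad M=\lceil S^4/4^k\rceil,\quad N=\lceil2600\sqrt M\,S^2\rceil,\quad\omega=\frac1{MS^3}.$$
An *epoch* consists of $M$ copies of $\omega B_k$ followed by $N$ steps of length $\omega$. The list $U_k$ consists of $k^2\lceil S^2\rceil$ epochs.

Since $2.41^6/2<98$ and $2.41^7/4>118$, we have $|U_k|=O(k^2S^6/2^k)=O(98^k)$ and $\omega\le118^{-k}$. Also $\sigma^2(U_k)=O(k^2/(MS^2))=O(2^{-k})$.

To prove Theorem 3, assume that $G>\omega$ at all iterates. Then every step of length $\omega$ is regular. Call $x$ *flat* if $G(z)^2\ge(1-\xi)G(x)^2$ whenever $\|z-x\|\le2S\omega$.

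**Lemma 4.** *From a flat point $x$, the list $\omega B_k$ produces a regular segment. Along it the gradient norm stays between $0.999G(x)$ and $1.006G(x)$.*

**Proof.** Write $G_0=G(x)$, $v=\sqrt\xi\,G_0$ and $\gamma^2=G_0^2-v^2$. The lower bound follows from flatness. We prove the upper bound by induction on the steps.

While both bounds hold, every completed copy of $\omega B_j$ is regular by Lemma 3, because $0.41\cdot1.006/0.999<\sqrt2-1$. The multipliers used so far have sum at most $S\omega/(0.999G_0)\le S/0.999$.

Every initial part of $B_k$ splits into pairs, each consisting of a copy of some $B_j$ and the step after it, followed by at most one copy of $B_0$. By (8), that last step does not increase $G$. It therefore suffices to bound $G$ after a pair.

Start with the reference point $z=x$. After a pair with sum $a$ and subsequent multiplier $h\le a$, replace $z$ by $(z_a)_h$. The reference points satisfy $G(z)\le G_0$ and travel at most $S\omega/0.999$ in total. Hence they also satisfy $G(z)\ge\gamma$.

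Let $d$ and $d'$ be the distances from the iterate to the reference point before and after a pair. Let $y$ be the end of its regular part, and put
$$A_1=\|y-z+af'(z)\|,\qquad A_2=a\sqrt{G(y)^2-\gamma^2}.$$
By (7), $A_1^2+A_2^2\le d^2+a^2v^2$. By (11), $\|y-z_a\|\le A_1+av$. By (12), $d'^2\le(A_1+av)^2+A_2^2$. Thus $d'\le d+2av$.

Summing, we find that the distance never exceeds $2vS/0.999<0.006G_0$. Since $f'$ is 1-Lipschitz, the upper bound follows. ∎

**Proof of Theorem 3.** Take $k$ large. Call an epoch *good* if every copy of $\omega B_k$ in it starts at a flat point, and *bad* otherwise. Let $G_-$ and $G_+$ be the gradient norms at its two ends.

A good epoch is regular by Lemmas 3 and 4, with sum at least $MS\omega/(1.006G_-)$. By (8),

$$G_+\le G_-,\qquad f\text{ decreases by at least }\frac{MS\omega\,G_+^2}{1.006\,G_-}.\tag{13}$$

In a bad epoch, consider the first starting point that is not flat. Its gradient norm is at most $G_-$. So within distance $2S\omega$ of it there is a point $z$ with $G(z)\le\gamma:=\sqrt{1-\xi}\,G_-$.

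At each remaining step of the copies of $\omega B_k$, replace $z$ by $z_h$, where $h$ is the actual multiplier. By (11) and (12), the last $N$ steps of the epoch begin within distance $d=\sqrt{5M}\,S\omega$ of a point $z$ with $G(z)\le\gamma$.

Let $h_i\le1$ and $G_i$ be the multipliers and gradient norms of these $N$ steps. Put $T_i=\sum_{l<i}h_l$ and $T=\sum h_i$. Every initial part of these steps is regular. Hence (7), (8) and the Lipschitz condition give
$$G_i\le\gamma+d\min(1,1/T_i)\le\gamma+\frac{2d}{1+T_i}.$$
Consequently
$$N\omega=\sum h_iG_i\le\gamma T+3d\log(1+N).$$
Here $d/(N\omega)\le1/(1000S)$ and $\log N=O(k)$, so $\gamma T\ge N\omega/2$. Applying (7) once more,

$$G_+^2\le\gamma^2+\frac{d^2}{T^2}\le\gamma^2\Bigl(1+\frac{20MS^2}{N^2}\Bigr)\le(1-\xi/2)\,G_-^2.\tag{14}$$

Thus the gradient norms at the ends of epochs do not increase. They lie in $(\omega,D]$. Consider the consecutive epochs for which both $G_-$ and $G_+$ lie in one interval $(\Gamma/2,\Gamma]$. At their start, $f-f^*\le\Gamma D$.

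By (14), at most $3/\xi$ of them are bad. Since $N\le MS$, a bad epoch moves the iterate by at most $2MS\omega$. By convexity it raises $f$ by at most $2MS\omega\Gamma$. By (13), a good epoch lowers $f$ by at least $MS\omega\Gamma/5$. Hence at most $5DS^2+30/\xi$ of them are good.

There are $O(k+\log D)$ dyadic intervals, so the total number of epochs is $O(DS^2(k+\log D))$. For $k\ge k_0(D)$ this is less than $k^2S^2$, a contradiction. ∎

## 3. Nondegenerate minima

Assume the hypotheses of Theorem 1 c), normalized so that $x^*=0$ and $\kappa\mu=1$. Put $V_q=W(2^{q+3},1/4)$.

**Lemma 5.** *(i) If $\kappa\le2^q$ and $\ell$ is sufficiently small, the list $\ell V_q$ takes the ball $\|x\|\le\ell$ into the ball $\|x\|\le\ell/2$.*

*(ii) For fixed $D$ and all large $m$, a list of $m^6$ steps of length $m^{-5}$ takes the ball $\|x\|\le D$ into the ball $\|x\|\le m^{-2}$.*

**Proof.** (i) Let $y^i$ be the trajectory of the same list for $\frac12(Hy,y)$, from the same point. By Theorem 2, it enters the ball of radius $\kappa\ell/2^{q+3}\le\ell/8$.

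By (2), $\|x^i\|\le2\ell$. Therefore $u^i=Hx^i/\|Hx^i\|+o(1)$ uniformly as $\ell\to0$. As long as $\|y^i\|>\ell/8$,
$$\Bigl\|\frac{Hx^i}{\|Hx^i\|}-\frac{Hy^i}{\|Hy^i\|}\Bigr\|\le\frac{16\kappa}{\ell}\|x^i-y^i\|,$$
so $\|x^{i+1}-y^{i+1}\|\le(1+16\kappa)\|x^i-y^i\|+o(\ell)$. The number of steps is fixed. Hence, for small $\ell$, we have $\|x^i\|\le\ell/4$ when $y^i$ first enters that ball. By (2), the end point has squared norm at most $\ell^2/16+\ell^2/16<\ell^2/4$.

(ii) For some $r_0>0$ we have $\|y\|^2/(4\kappa)\le f(y)-f^*\le\|y\|^2$ when $\|y\|\le r_0$. By quasiconvexity, $f$ does not decrease along rays from $0$. So $\{f<f(x)\}$ contains the open ball about $0$ of radius $\min(\|x\|,r_0)/(2\sqrt\kappa)$.

It follows that $(u^n,x^n)\ge c\|x^n\|$ for $\|x^n\|\le D+1$, with some $c\in(0,1]$. By (2), the iterates stay in this ball. A step of length $\lambda$ lowers $\|x\|$ by at least $c\lambda/2$ if $\|x\|\ge\lambda/c$. Otherwise it leaves $\|x\|\le\lambda(1+1/c)$. For $m\ge2D/c$, the end point therefore has norm at most $(1+1/c)m^{-5}$. ∎

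## 4. Construction of the sequence. Problems with constraints

**Proof of Theorem 1.** The sequence consists of rounds $m=1,2,\dots$ Round $m$ has four parts.

- **A.** Take $2^m$ steps of length $2^{-m/2}/m$.
- **B.** Take the list $mW(t_m,m^{-2})$, where $t_m$ is the largest power of two in $[1,4^m]$ for which this list has at most $2^m$ terms. Omit this part if there is none.
- **C.** For each $q=1,\dots,m$, take $m^6$ steps of length $m^{-5}$, followed by the lists $2^{-i}m^{-2}V_q$ for $0\le i<I_{m,q}=\lfloor2^m/(q^2|V_q|)\rfloor$.
- **D.** Take the list $U_k$ with $k=\lfloor m/\log_298\rfloor$, if $k\ge1$.

Round $m$ has $O(2^m)$ terms, and the sum of their squares is $O(m^{-2})$. Thus $\Sigma=\sum\lambda_n^2<\infty$, while part A makes $\sum\lambda_n$ diverge. If $m$ is the last round completed by step $n$, then $2^m\le n\le C2^m$. In particular, $\sum_{k<n}\lambda_k\ge c\sqrt n/\log n$.

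a) Suppose that no $x^k$, $k\le n$, lies in $\{x\in Q_1:f(x)\le\alpha\}$. Then this set is contained in each of the sets supported by the vectors $u^k$, so $(u^k,x^k-\tilde x)\ge\rho$. Since projection is nonexpansive,
$$\|x^{k+1}-\tilde x\|^2\le\|x^k-\tilde x\|^2-2\rho\lambda_k+\lambda_k^2.$$
Hence $2\rho\sum_{k<n}\lambda_k\le R^2+\Sigma$, which is impossible if the constant in a) is large enough.

In the remaining cases, (2) keeps all iterates within $D=\sqrt{1+R^2+\Sigma}$ of $x^*$. Dividing $f$ by $L$ does not change them. In b) and d) it suffices to consider $m\ge m_0(R,\varepsilon)$ and $m\ge m_0(R)$ respectively, since $f(x^0)-f^*\le LR^2/2$.

b) For $m\ge D$, Theorem 2 shows that part B ends with $\|f'(x)\|\le Lm/t_m$. There $f(x)-f^*\le LDm/t_m$. For each $\beta>1/2$ and large $m$ we have $t_m\ge c_\beta(2^m/m^8)^{1/\beta}$. Choose $\beta$ close to $1/2$.

c) Take $q=\max(1,\lceil\log_2\kappa\rceil)$. For large $m$, Lemma 5 shows that the $q$-th portion of part C ends within distance $2^{-I_{m,q}}$ of $x^*$. By Theorem 2, $q^2|V_q|\le C(\varepsilon)\kappa^{1/2+\varepsilon}$, and the estimate follows.

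d) By Theorem 3, part D contains an iterate with $f(x)-f^*\le LD\cdot118^{-k}$. Here $n\le C\cdot98^k$, and $\log118/\log98>1.04$. ∎

In b) and c) the indices of the good iterates are known in advance, so these rates require no evaluation of $f$ at all. The result concerns what the method can attain: the constants are large, and exact directions are assumed. The acceleration is proved only for problems without constraints. We do not claim that the exponent in d) is optimal. It is smaller than the exponent $1.27$ available with prescribed multipliers, and the exact exponent for prescribed lengths remains open.
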